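\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{$k$-Means Clustering with $\sqrt{k\log k}/\epsilon$ Matrix-Vector Products}
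\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $k$-means clustering, a constrained form of low-rank approximation, when the data matrix $A$ is available only through products with $A$ and $A^\top$. For every $k\ge2$ and every $\eps$ below an absolute constant, we show that the number of products needed to find a $(1+\eps)$-approximate partition of the rows is
\[
\Theta\left(\min\left\{\frac{\sqrt{k\log k}}{\eps},\ \frac{\log k}{\eps^2}\right\}\right).
\]
This is the worst case over matrices of all sizes. Algorithms may be randomized and adaptive, and computation between products is free.

The upper bound is a dimensionality reduction theorem. Two rounds of products yield a linear map into $O(\sqrt{k\log k}/\eps)$ dimensions that preserves the cost of every partition into at most $k$ parts within a factor $1\pm\eps$. The best earlier bounds were $\lceil k/\eps\rceil$, from principal components (Cohen et al., STOC 2015), and $O(\log(k/\eps)/\eps^2)$, from random projection (Makarychev, Makarychev and Razenshteyn, STOC 2019). When $k\log k\le c/\eps^2$ for a small absolute constant $c$, we prove that our dimension is optimal up to a constant factor, even among nonlinear, data-dependent embeddings.

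The query lower bound rests on a second moment method in which each candidate signal is switched off as soon as the queries begin to correlate with it.
\end{abstract}

\section{Introduction}

In the $k$-means problem, the rows of a matrix $A\in\R^{n\times d}$ are to be split into at most $k$ clusters so as to minimize the total squared distance from each row to the mean of its cluster. For a partition $\pi$, let $\Pi_\pi$ be the orthogonal projection onto the vectors in $\R^n$ that are constant on each cluster. The objective is
\[
\cost_A(\pi)=\norm{(I-\Pi_\pi)A}_F^2 .
\]
Thus $k$-means is Frobenius norm low-rank approximation with a combinatorial constraint on the projection. Much of the work on compressing clustering instances is built on this identity \cite{DFKVV04,BZD10,FSS13,CEMMP15}.

\medskip\noindent\textbf{The Matrix-Vector Product Model.}
An algorithm in this model submits a vector $v$ and receives $Av$ or $A^\top v$, as it chooses, in exact arithmetic \cite{SWYZ19}. Each query may depend on earlier answers and on random bits, and only queries are counted. The \emph{query complexity of $k$-means} is the least number of queries that suffices, for all $n$, $d$ and $A$, to output with probability at least $2/3$ a partition whose cost is at most $1+\eps$ times the optimum.

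\medskip\noindent\textbf{Low-Rank Approximation with and without Constraints.}
For unconstrained rank-$k$ approximation in the Frobenius norm, sketching uses $O(k/\eps)$ products and block Krylov iteration uses $\tilde O(k/\sqrt\eps)$ \cite{MM15}. Bakshi, Clarkson and Woodruff \cite{BCW22} reduced this to $\tilde O(k/\eps^{1/3})$ and proved the exponent of $\eps$ optimal. Their algorithm exploits a trade-off: a matrix with many large singular values also has a large optimal error, and so tolerates a cruder solution. It finds one good subspace. That is not enough for $k$-means, since the best partition need not be visible in the top $k$ singular vectors.

\medskip\noindent\textbf{Relationship to Dimensionality Reduction.}
The standard way to handle the constraint is to compute a matrix with few columns on which all partitions have nearly their original cost. Two constructions give the best known bounds.

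Projecting onto the top $\lceil k/\eps\rceil$ singular vectors works up to a fixed additive term, and this many are needed for that method \cite{CEMMP15}. A randomized variant uses $O(k/\eps)$ products. Alternatively, a Gaussian map into $O(\log(k/\eps)/\eps^2)$ dimensions works \cite{MMR19}. The first construction is linear in $k$ and the second is quadratic in $1/\eps$.

\medskip\noindent\textbf{Our Central Question.}
\begin{center}\emph{How many matrix-vector products, and how many dimensions, does $k$-means require?}\end{center}

\subsection{Our Results}

Throughout, $k\ge 2$, logarithms are natural, and
\[
m(k,\eps)=\min\left\{\frac{\sqrt{k\log k}}{\eps},\ \frac{\log k}{\eps^2}\right\}.
\]
The first term attains the minimum exactly when $k\le\log k/\eps^2$. Table~\ref{tab} summarizes the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}\hline
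 & Products & Dimension\\\hline\hline
Low-rank projection \cite{CEMMP15} & $O(k/\eps)$ & $\lceil k/\eps\rceil$\\\hline
Random projection \cite{MMR19} & $O(\log(k/\eps)/\eps^2)$ & $O(\log(k/\eps)/\eps^2)$\\\hline
Our upper bound & $O(m(k,\eps))$ & $O(m(k,\eps))$\\\hline
Our lower bounds & $\Omega(m(k,\eps))$ if $\eps\le\eps_0$ & $\Omega(m(k,\eps))$ if $k\log k\le c/\eps^2$\\\hline
\end{tabular}
\caption{Products needed to find one $(1+\eps)$-approximate partition, and dimensions needed to preserve the costs of all partitions. Here $\eps_0$ and $c$ are absolute constants.}
\label{tab}
\end{table}

\begin{theorem}[Upper Bound, informal Theorem~\ref{thm:upper}]
For $\eps\in(0,1/4)$, there is an algorithm that makes $O(m(k,\eps))$ products in two rounds and outputs a linear image of the rows of $A$ in $O(m(k,\eps))$ dimensions. With probability at least $9/10$, the cost of every partition into at most $k$ parts is preserved within a factor $1\pm\eps$.
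\end{theorem}

The new part is the bound $\sqrt{k\log k}/\eps$; the other term is due to \cite{MMR19}. For example, at $k=1/\eps$ both earlier constructions use at least $\eps^{-2}$ dimensions, and ours uses $\tilde O(\eps^{-3/2})$. The map is computable in polynomial time, so it can precede any approximation algorithm for $k$-means.

Further adaptivity does not help, even if only one good partition is wanted.

\begin{theorem}[Query Lower Bound, informal Theorem~\ref{thm:lower}]
There is an absolute constant $\eps_0>0$ such that, for all $k\ge2$ and $\eps\le\eps_0$, the query complexity of $k$-means is $\Omega(m(k,\eps))$.
\end{theorem}

\begin{remark}[Comparison with low-rank approximation]
For fixed $k$ the complexity is $\Theta(1/\eps)$, so the Krylov speedups of \cite{MM15,BCW22} have no counterpart for $k$-means. For $k\gg\log k/\eps^2$ the comparison reverses, because rank-$k$ approximation needs at least $k$ products. Our output is a partition. Its centers cost $k$ more products, which does not change the bound when $k\le\log k/\eps^2$.
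\end{remark}

Full access to the data does not help to reduce the dimension either.

\begin{theorem}[Dimension Lower Bound, informal Theorem~\ref{thm:dim}]
If $k\log k\le c/\eps^2$, there is a point set for which every embedding that preserves the costs of all partitions into at most $k$ parts within $1\pm\eps$ has dimension $\Omega(\sqrt{k\log k}/\eps)$. The embedding may be nonlinear and may shift all costs by a fixed amount.
\end{theorem}

\noindent\textbf{Subspace Clustering.}
The upper bound extends to clustering with $k$ subspaces of dimension $j$; see Appendix~\ref{app}.

\subsection{Open Questions}

For $k\log k\gg1/\eps^2$ we determine the query complexity, but not the optimal dimension of a data-dependent embedding. We do not know whether a single round of products can achieve $O(m(k,\eps))$. Our algorithm relies on the Pythagorean theorem, and it would be interesting to find an analogue for $k$-median.

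\section{Technical Overview}

\subsection{Algorithms for $k$-Means}

Normalize $\norm{A-A_k}_F=1$, so that every partition costs at least $1$. With $O(m)$ products, for $m\ge2k$, we can split off an $O(m)$-dimensional part of the data and leave a residual $R$ with $\norm R_F=O(1)$ and $\norm R_\op^2=O(1/m)$. A partition captures $\norm{\Pi_\pi R}_F^2=O(k/m)$ of the residual. Discarding $R$ therefore leads to $m=k/\eps$.

We instead keep a Gaussian sketch $RG$ with $m$ columns, as Hutch++ does for trace estimation \cite{MMMW21}. The difficulty is that the partition may depend on $G$. The guarantee of \cite{MMR19} bounds the resulting error by about $\sqrt{\log k/m}$, which gains nothing over random projection alone. We show that the same bound holds \emph{before squaring}:
\[
\sup_\pi\bigl|\norm{\Pi_\pi RG}_F-\norm{\Pi_\pi R}_F\bigr|=O\bigl(\sqrt{\log k/m}\bigr).
\]
The reason is that clusters are disjoint, and the normalized sums over light sets of rows have small Gaussian width. Since $\norm{\Pi_\pi R}_F=O(\sqrt{k/m})$, the error after squaring is $O(\sqrt{k\log k}/m)$.

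\subsection{Query Lower Bounds}

We start from a point set in $\R^D$ with many optimal partitions and distort it by a hidden random linear map. The distortion contains about $k$ sparse rank-one spikes, each favoring one pair of clusters. The spikes are far below the spectral norm of the noise. They still decide the best partition, because near-optimal clusters form a small family. For $D\approx\sqrt{k\log k}/\eps$, every $(1+\eps)$-approximate partition must correlate with the spikes.

\medskip\noindent\textbf{A Stopped Second Moment.}
It remains to show that correlating with one spike $\theta$ takes $\Omega(D)$ queries. The usual second moment of the likelihood ratio is huge, as it must be, since the whole matrix does reveal $\theta$.

Let $P$ project onto the span of the queries. We switch the signal off just before $\norm{P\theta}^2$ exceeds a small constant $\delta$. This does not change the probability that $\delta$ is ever exceeded. For two candidates $\theta,\theta'$ with $r=\ip{\theta,\theta'}$, the observed parts of their signals then have inner product
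\[
2rx-x^2,\qquad\text{where } x=\ip{\theta,P\theta'}\in[-\delta,\delta].
\]
The algorithm controls $x$, but this expression never exceeds $\min\{r^2,2\delta|r|\}$. The first bound handles typical pairs and the second handles pairs with large overlap. When the spikes are very sparse, their diagonal entries give them away. In that case we delete the diagonal and apply the second moment argument twice.

\subsection{Dimension Lower Bounds}

On a regular simplex, the cost of a partition depends only on its number of parts. A low-dimensional embedding makes an error of constant norm in many rows of the Gram matrix. Random sampling turns these errors into a cluster of size $O(n/k)$ whose contribution is wrong by $\Omega(\sqrt{\log k/k})$. We collect $k-1$ disjoint clusters whose errors have the same sign.

\section{Additional Related Work}

Principal components were used for $k$-means by Drineas et al.\ \cite{DFKVV04}, and Feldman, Schmidt and Sohler \cite{FSS13} obtained a $(1+\eps)$ guarantee with $O(k/\eps^2)$ of them. Random projections were analyzed in \cite{BZD10,CEMMP15,BBCGS19,MMR19}. Matrix-vector lower bounds for unconstrained low-rank approximation appear in \cite{BCW22,BN23,Z26}. We are not aware of earlier tight bounds for $k$-means in this model.

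Truncated likelihood ratios were used against adaptive matrix-vector algorithms by Simchowitz, El Alaoui and Recht \cite{SAR18}, for spikes above the spectral threshold. Below that threshold, the second moment method and its conditioned forms are standard when the whole matrix is observed \cite{BMVVX18}. The same work, and \cite{LDBKMZ16}, describe the regime in which many clusters are detectable although spectral methods fail, and this motivates our instance. The argument in Section~\ref{sec:largek} follows the information bounds used in adaptive sensing \cite{ACD13}. Section~\ref{sec:dim} adapts the sampling argument of Erd\H{o}s and Spencer \cite{ES71} and the block-splitting idea of Montgomery-Smith \cite{MS90}.

\section{Preliminaries}

We write $\norm{\cdot}$ for the Euclidean norm, $\ip{X,Y}=\tr(X^\top Y)$, and $A_k$ for a best rank-$k$ approximation of $A$. The letters $C,c$ denote positive absolute constants that may change from line to line. A \emph{partition} has at most $k$ nonempty parts. Since $\Pi_\pi=\sum_{S\in\pi}\one_S\one_S^\top/|S|$ has rank at most $k$,
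\begin{equation}\label{eq:cost}
\cost_A(\pi)=\norm A_F^2-\norm{\Pi_\pi A}_F^2\ \ge\ \norm{A-A_k}_F^2 .
\end{equation}

\begin{fact}[Range Finder, Theorems 10.5 and 10.6 in \cite{HMT11}]\label{fact:range}
Let $m\ge2$, let $\Omega\in\R^{n\times2m}$ be standard Gaussian, let $Z$ be an orthonormal basis for the range of $A^\top\Omega$, and put $R=A(I-ZZ^\top)$. Then
\[
\E\norm R_F\le2\norm{A-A_m}_F,\qquad \E\norm R_\op\le3\sigma_{m+1}(A)+4\norm{A-A_m}_F/\sqrt m .
\]
\end{fact}

\begin{fact}[Matrix Deviation Inequality, \cite{LMPV17}]\label{fact:dev}
Let $G\in\R^{d\times m}$ have independent $N(0,1/m)$ entries, let $\cT\subset\R^d$ be bounded, and let $g$ be standard Gaussian in $\R^d$. For $u\ge0$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{x\in\cT}\bigl|\norm{G^\top x}-\norm x\bigr|\le\frac C{\sqrt m}\Bigl(\E\sup_{x\in\cT}\ip{g,x}+u\sup_{x\in\cT}\norm x\Bigr).
\]
\end{fact}

\begin{fact}[Random Projection, \cite{MMR19}]\label{fact:mmr}
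Let $\eps\in(0,1/4)$, and let $G$ be as above with $m\ge C\log(k/\eps)/\eps^2$. With probability at least $9/10$, all partitions satisfy $|\cost_{AG}(\pi)-\cost_A(\pi)|\le\eps\cost_A(\pi)$.
\end{fact}

\noindent\textbf{Adaptive Gaussian Observations.}
Let $W$ be a standard Gaussian matrix and $T$ a fixed matrix. Let $0=\cP_0\preceq\cP_1\preceq\dots\preceq\cP_q$ be orthogonal projections on the space of matrices. We observe $y_t=(\cP_t-\cP_{t-1})(T+W)$, where $\cP_t$ is a function of $y_1,\dots,y_{t-1}$. By induction on $t$, the unobserved part of $W$ remains standard Gaussian. So, given the past, $y_t$ is a standard Gaussian on the range of $\cP_t-\cP_{t-1}$, shifted by $(\cP_t-\cP_{t-1})T$.

More generally, a \emph{drift} is a bounded sequence $a=(a_t)$ in which $a_t$ lies in this range and is a function of $y_1,\dots,y_{t-1}$. Let $\PP_a$ be the law of the observations when the shifts are $a_t$. For drifts $a$ and $h$, multiplying conditional densities gives
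\[
\frac{d\PP_{a+h}}{d\PP_h}=\exp\sum_t\Bigl(\ip{a_t,y_t-h_t}-\tfrac12\norm{a_t}_F^2\Bigr).
\]
The following identities are immediate from this formula.

\begin{fact}[Change of Drift]\label{fact:drift}
For drifts $a,a',h$,
\[
\mathrm{KL}(\PP_a\|\PP_0)=\tfrac12\E_a\sum_t\norm{a_t}_F^2,\qquad
\E_h\left[\frac{d\PP_{a+h}}{d\PP_h}\,\frac{d\PP_{a'+h}}{d\PP_h}\right]=\E_{a+a'+h}\exp\sum_t\ip{a_t,a'_t}.
\]
\end{fact}

\section{Algorithms for $k$-Means}

\begin{theorem}[Optimal Sketch for $k$-Means]\label{thm:upper}
Given $A\in\R^{n\times d}$, $k\ge2$ and $\eps\in(0,1/4)$, there is an algorithm that makes $O(m(k,\eps))$ products in at most two rounds and outputs $\Phi$ and $A\Phi$, where $\Phi$ has $O(m(k,\eps))$ columns. With probability at least $9/10$, every partition $\pi$ satisfies
\[
|\cost_{A\Phi}(\pi)-\cost_A(\pi)|\le\eps\cost_A(\pi).
\]
\end{theorem}

An optimal partition for $A\Phi$ is then $(1+3\eps)$-approximate for $A$. After rescaling $\eps$, this bounds the query complexity by $O(m(k,\eps))$.

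\begin{algorithm}[Split and Sketch]\label{alg}\mbox{}

\noindent\textbf{Input:} Product access to $A\in\R^{n\times d}$, and an integer $m\ge2$.
\begin{enumerate}
\item Draw a standard Gaussian $\Omega\in\R^{n\times2m}$. Query $A^\top\Omega$ and compute an orthonormal basis $Z$ for its range.
\item Draw $G\in\R^{d\times m}$ with independent $N(0,1/m)$ entries. Set $\Phi=[\,Z\ \ (I-ZZ^\top)G\,]$ and query $A\Phi$.
\end{enumerate}
\noindent\textbf{Output:} $\Phi$ and $A\Phi$.
\end{algorithm}

The analysis rests on the following lemma.

\begin{lemma}[Uniform Deviation over Partitions]\label{lem:uniform}
Fix $R\in\R^{n\times d}$ and let $G$ be as in Algorithm~\ref{alg}. With probability at least $99/100$, every partition satisfies
\[
\bigl|\norm{\Pi_\pi RG}_F-\norm{\Pi_\pi R}_F\bigr|\le C\sqrt{\frac{\log k}{m}}\,\norm R_F .
\]
\end{lemma}

\begin{proof}
Assume $\norm R_F=1$. Let $R_i$ be the $i$-th row, and put $\nu(S)=\sum_{i\in S}\norm{R_i}^2$. For $p\in(0,1]$ define
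\[
\cT_p=\{R^\top w:\ \norm w\le1,\ \nu(\supp w)\le p\}.
\]
Every vector in $\cT_p$ has norm at most $\sqrt p$. For a standard Gaussian $g$, write $\ip{g,R_i}=\norm{R_i}\gamma_i$, where each $\gamma_i$ is standard normal. For every $t\ge0$,
\[
\sup_{x\in\cT_p}\ip{g,x}^2=\max_{\nu(S)\le p}\sum_{i\in S}\norm{R_i}^2\gamma_i^2\le pt+\sum_i\norm{R_i}^2(\gamma_i^2-t)_+ .
\]
We have $\E(\gamma_i^2-t)_+\le4\E e^{(\gamma_i^2-t)/4}\le6e^{-t/4}$. Taking $t=4\log(1/p)$ gives
\[
\E\sup_{x\in\cT_p}\ip{g,x}\le\sqrt{p\,(4\log(1/p)+6)}.
\]
Apply Fact~\ref{fact:dev} with $u=C\sqrt{\log k}$ to each $p=2^{-\ell}$, $0\le\ell\le\lceil\log_2k\rceil$. With probability at least $99/100$, for all these $p$,
\begin{equation}\label{eq:dev}
\sup_{x\in\cT_p}\bigl(\norm{G^\top x}-\norm x\bigr)^2\le\frac{Cp\log k}{m}.
\end{equation}

Now take any partition $\pi$. For $S\in\pi$, let $p_S$ be the smallest of these values that is at least $\nu(S)$. Then $p_S\le2\nu(S)+1/k$, so $\sum_Sp_S\le3$. The vector $x_S=R^\top\one_S/\sqrt{|S|}$ lies in $\cT_{p_S}$. The two norms in the lemma are the Euclidean norms of $(\norm{G^\top x_S})_S$ and $(\norm{x_S})_S$. By \eqref{eq:dev}, these two vectors have squared distance at most $3C\log k/m$.
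\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $k>\log k/\eps^2$, then $\log(k/\eps)=O(\log k)$ and Fact~\ref{fact:mmr} applies.

Otherwise $k\le\sqrt{k\log k}/\eps$. Run Algorithm~\ref{alg} with $m=\lceil C'\sqrt{k\log k}/\eps\rceil\ge2k$, for a large constant $C'$. It makes at most $5m$ products. Put $\tau=\norm{A-A_k}_F$ and $R=A(I-ZZ^\top)$. We have $\sigma_{m+1}(A)^2\le2\tau^2/m$. By Fact~\ref{fact:range} and Markov's inequality, with probability at least $98/100$,
\[
\norm R_F\le C\tau,\qquad\norm R_\op\le C\tau/\sqrt m .
\]
Condition on such an $R$. Since $A\Phi=[\,AZ\ \ RG\,]$ and $\cost_A=\cost_{AZ}+\cost_R$, equation \eqref{eq:cost} gives
\[
\cost_{A\Phi}(\pi)-\cost_A(\pi)=\bigl(\norm{RG}_F^2-\norm R_F^2\bigr)-\bigl(\norm{\Pi_\pi RG}_F^2-\norm{\Pi_\pi R}_F^2\bigr).
\]
The first bracket does not depend on $\pi$. It has mean zero and variance
\[
\frac2m\norm{R^\top R}_F^2\le\frac2m\norm R_\op^2\norm R_F^2,
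\]
so its absolute value is at most $C\tau^2/m$ with probability at least $99/100$.

For the second bracket, $\norm{\Pi_\pi R}_F\le\sqrt k\norm R_\op\le C\tau\sqrt{k/m}$. Lemma~\ref{lem:uniform} then bounds its absolute value, for all $\pi$, by
\[
C\tau\sqrt{\frac{\log k}m}\left(\tau\sqrt{\frac km}+\tau\sqrt{\frac{\log k}m}\right)\le\frac{2C\sqrt{k\log k}}m\,\tau^2 .
\]
For $C'$ large, the total error is at most $\eps\tau^2\le\eps\cost_A(\pi)$.
\end{proof}

\section{Query Lower Bounds}

\begin{theorem}[Query Lower Bound]\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that the following holds for all $k\ge2$ and $0<\eps\le\eps_0$. There is a distribution over matrices on which any algorithm that outputs a $(1+\eps)$-approximate partition with probability at least $2/3$ must make at least $c\,m(k,\eps)$ matrix-vector queries.
\end{theorem}

By fixing its random bits, we may assume that the algorithm is deterministic. We first prove that a sparse spike is hard to find. We then treat $k=O(\log k/\eps^2)$ by a reduction from that problem, and larger $k$ by a direct argument.

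\subsection{Hardness of Finding a Sparse Spike}

\begin{definition}[Spike Model]\label{def:spike}
Fix $\alpha\ge1$ and integers $s\ge1$, $B\ge2$. Put $D=sB$ and $\lambda=\sqrt{\alpha s\log B}$, and split $[D]$ into $s$ blocks of size $B$. A \emph{spike} is a unit vector $\theta\in\R^D$ with one entry $\pm1/\sqrt s$ in each block and zeros elsewhere. All positions and signs are independent and uniform. Let $\Delta_\theta$ be the diagonal part of $\theta\theta^\top$, and set
\[
(T_\theta,F_\theta)=\begin{cases}(\theta\theta^\top,\ \theta\theta^\top)&\text{if }s\ge2\alpha\log B,\\(\theta\theta^\top-\Delta_\theta,\ \theta\theta^\top+\Delta_\theta)&\text{otherwise.}\end{cases}
\]
\end{definition}

The matrix $T_\theta$ is the signal. The positive semidefinite matrix $F_\theta$ will measure the progress of the algorithm.

\begin{lemma}[Spike Hardness]\label{lem:spike}
For $\alpha\ge1$ and $0<\delta\le(600\alpha)^{-2}$, there is $B_0=B_0(\alpha,\delta)$ such that the following holds for all $B\ge B_0$ and $s\ge1$. Let $H=\lambda T_\theta+W$, where $W\in\R^{D\times D}$ is standard Gaussian. Suppose an algorithm makes $q$ adaptive queries $v\mapsto(Hv,H^\top v)$, and let $P$ project onto the span of its queries. Then, with $C$ absolute,
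\[
\E\norm{P\theta}^2\le\delta+\frac C\delta\sqrt{\frac qD}.
\]
\end{lemma}

We may assume that $q\le D$ and that the queries are orthonormal. Let $P_t$ project onto the first $t$ of them. The first $t$ answers are equivalent to $\cP_t(H)$, where
\[
\cP_t(X)=X-(I-P_t)X(I-P_t).
\]
We are therefore in the setting of Fact~\ref{fact:drift}.

For each spike $\theta$, let $\tau_\theta$ be the largest $t\in\{0,\dots,q\}$ with $\ip{P_t,F_\theta}\le\delta$. This inner product is nondecreasing in $t$, and $P_t$ is determined by the first $t-1$ answers. Hence
\[
a^\theta_t=\one\{t\le\tau_\theta\}\cdot\lambda(\cP_t-\cP_{t-1})T_\theta
\]
is a drift. Put $L_\theta=d\PP_{a^\theta}/d\PP_0$ and $X(\theta,\theta')=\ip{T_\theta,\cP_{\min(\tau_\theta,\tau_{\theta'})}T_{\theta'}}$. Fact~\ref{fact:drift} gives
\begin{equation}\label{eq:M}
M(\theta,\theta'):=\E_0[L_\theta L_{\theta'}]=\E_{a^\theta+a^{\theta'}}\,e^{\lambda^2X(\theta,\theta')}.
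\end{equation}

\begin{lemma}[Stopped Second Moment]\label{lem:stopped}
For independent spikes $\theta,\theta'$, let $V=\E\bigl[\ip{F_\theta,F_{\theta'}}M(\theta,\theta')\bigr]$. Then, in the model of Lemma~\ref{lem:spike}, $\Pr[\tau_\theta<q]\le\sqrt{qV}/\delta$.
\end{lemma}

\begin{proof}
Fix $\theta$ and $t<q$. The event $\tau_\theta=t$ depends only on the first $t$ answers. On this event, those answers have the same density in the true model as under $\PP_{a^\theta}$. So $\tau_\theta<q$ has the same probability under both laws. It implies $\ip{P_q,F_\theta}>\delta$. By Markov's inequality and Cauchy--Schwarz,
\[
\delta\Pr[\tau_\theta<q]\le\E_0\bigl\langle P_q,\ \E_\theta[L_\theta F_\theta]\bigr\rangle\le\sqrt q\,\Bigl(\E_0\bigl\lVert\E_\theta[L_\theta F_\theta]\bigr\rVert_F^2\Bigr)^{1/2}=\sqrt{qV}.\qedhere
\]
\end{proof}

If $\tau_\theta=q$, then $\norm{P\theta}^2\le\delta$. Lemma~\ref{lem:spike} therefore follows once we show $V\le C/D$, which we do in the next two lemmas. Both use the following identity. Let $r=\ip{\theta,\theta'}$, $t\le\min(\tau_\theta,\tau_{\theta'})$ and $x=\ip{\theta,P_t\theta'}$. Then
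\begin{equation}\label{eq:cross}
\ip{\theta\theta^\top,\cP_t(\theta'\theta'^\top)}=r^2-(r-x)^2=2rx-x^2,\qquad|x|\le\delta .
\end{equation}

\begin{lemma}[Large Supports]
If $s\ge2\alpha\log B$ and $B\ge B_0$, then $V\le C/D$.
\end{lemma}

\begin{proof}
Let $\phi(r)=\max_{|x|\le\delta}(2rx-x^2)$. By \eqref{eq:M} and \eqref{eq:cross}, $V\le\E[r^2e^{\lambda^2\phi(r)}]$.

We first linearize the exponent. For $B_0$ large, $\lambda\delta\ge1$. If $r\ge0$, the maximum is attained at $x^*=\min(r,\delta)$, and $2rx-x^2\ge\phi(r)-\lambda^{-2}$ on $[x^*,x^*+1/\lambda]$. The case $r<0$ is symmetric. Thus, with $g$ standard normal,
\begin{equation}\label{eq:lin}
e^{\lambda^2\phi(r)}\le e\lambda\int_{-2\delta}^{2\delta}e^{\lambda^2(2rx-x^2)}dx=e\sqrt\pi\ \E_g\Bigl[e^{\sqrt2\lambda gr}\,\one\{|g|\le2\sqrt2\lambda\delta\}\Bigr].
\end{equation}
Fix $g$ in this range and put $z=\sqrt2\lambda g/s$. Then
\[
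|z|\le4\alpha\delta\log B\le\tfrac14\log B,\qquad sz^2=2\alpha g^2\log B,\qquad|z|\le|g|.
\]
The variable $sr$ is a sum of $s$ independent terms, each equal to $1$ or $-1$ with probability $1/(2B)$ apiece and otherwise zero. Its moment generating function is $\psi(z)^s$, where $\psi(z)=1+(\cosh z-1)/B$. Differentiating twice,
\[
\E\bigl[(sr)^2e^{zsr}\bigr]\le\frac sB\,\psi(z)^s\Bigl(\cosh z+\frac sB\sinh^2z\Bigr).
\]
Use $\cosh z-1\le z^2e^{|z|}/2$ and $\sinh^2z\le z^2e^{2|z|}$. For $B_0$ large,
\[
\psi(z)^s\le\exp\bigl(\alpha g^2B^{-3/4}\log B\bigr)\le e^{g^2/4},\qquad\frac sB\sinh^2z\le2\alpha g^2B^{-1/2}\log B\le g^2.
\]
Substituting into \eqref{eq:lin} gives $V\le\frac{e\sqrt\pi}{sB}\E_g\bigl[e^{g^2/4}(e^{|g|}+g^2)\bigr]\le C/D$.
\end{proof}

\begin{lemma}[Small Supports]
If $s<2\alpha\log B$ and $B\ge B_0$, then $V\le C/D$.
\end{lemma}

\begin{proof}
Let $J=J(\theta,\theta')=|\supp\theta\cap\supp\theta'|$ and $\beta=B^{1/100}$. We have $|r|\le J/s$ and
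\[
\ip{F_\theta,F_{\theta'}}=r^2+3J/s^2\le4J^2/s^2 .
\]
It therefore suffices to prove $\E[J^2M]\le Cs/B$.

\medskip\noindent\textbf{A crude bound.}
Write $P$ and $\cP$ for the projections at time $\min(\tau_\theta,\tau_{\theta'})$, and let $Q=I-P$. Expand $X(\theta,\theta')$ into four terms. By \eqref{eq:cross}, the term without diagonal parts is at most $2\delta J/s$. A mixed term satisfies
\[
|\ip{\Delta_\theta,\cP(\theta'\theta'^\top)}|\le\frac1s\sum_i\bigl|(\theta'_i)^2-(Q\theta')_i^2\bigr|\le\frac1s\norm{P\theta'}\,\norm{\theta'+Q\theta'}\le\frac{2\sqrt\delta}s,
\]
and likewise with $\theta,\theta'$ exchanged. The last term is at most $2\delta/s$, because
\[
\norm{\cP\Delta_\theta}_F^2\le2\norm{P\Delta_\theta}_F^2=\frac2s\ip{P,\Delta_\theta}\le\frac{2\delta}s,
\]
and the same holds for $\theta'$. So $X\le6\sqrt\delta(J+1)/s$. Since $6\sqrt\delta\alpha\le1/100$, every transcript satisfies
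\begin{equation}\label{eq:crude}
e^{\lambda^2X(\theta,\theta')}\le\beta^{J+1}.
\end{equation}
As $\Pr[J=j]\le(s/B)^j$, the pairs with $J\ge2$ contribute at most $\sum_{j\ge2}j^2\beta^{j+1}(s/B)^j\le s/B$, for $B_0$ large. It remains to show that $\E[M\mid J=1]\le C$.

\medskip\noindent\textbf{Pairs sharing one coordinate.}
Condition on $J=1$, on $\theta'$, on the shared coordinate $i_0$, and on the sign of $\theta_{i_0}$. Let $\mu$ be the conditional law of $\theta$. Its other $s-1$ positions are independent, each uniform over $B-1$ choices. Define the following set, which depends only on $\theta'$ and the transcript:
\[
\cN=\bigl\{i:\ |(P_t)_{ii'}|\ge1/\beta\ \text{ for some }t\le q\text{ and }i'\in\supp\theta'\bigr\}.
\]
For fixed $i'$, the vectors $P_te_{i'}$ have orthogonal increments and norm at most $1$. Grouping them by squared norm shows that all lie within $1/(2\beta)$ of a subfamily of size at most $4\beta^2+1$. Each member of the subfamily has at most $4\beta^2$ entries of magnitude at least $1/(2\beta)$. Hence $|\cN|\le20s\beta^4$.

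Say that $\theta$ is \emph{hit} if $\supp\theta\setminus\{i_0\}$ meets $\cN$. The matrices $T_\theta$ and $T_{\theta'}$ have disjoint supports, so
\[
X(\theta,\theta')=-\sum_{i\ne j}\sum_{i'\ne j'}(T_\theta)_{ij}(T_{\theta'})_{i'j'}Q_{ii'}Q_{jj'} .
\]
In each nonzero term, one of $i,j$ differs from $i_0$. The corresponding factor is then an off-diagonal entry of $-P$. If $\theta$ is not hit, this factor has magnitude below $1/\beta$, so $\lambda^2|X|\le\lambda^2s^2/\beta\le1$ for $B_0$ large. Together with \eqref{eq:M} and \eqref{eq:crude}, this gives
\begin{equation}\label{eq:hit}
\E_{\theta\sim\mu}M(\theta,\theta')\le e+\beta^2p_{\rm hit},\qquad p_{\rm hit}=\E_{\theta\sim\mu}\PP_{a^\theta+a^{\theta'}}[\theta\text{ is hit}].
\end{equation}

\medskip\noindent\textbf{Hits are rare.}
We use a second moment again, now relative to $\PP_h$ with $h=a^{\theta'}$. Put
\[
\tilde L_\theta=\frac{d\PP_{a^\theta+h}}{d\PP_h},\qquad w_i=\E_{\theta\sim\mu}\bigl[\tilde L_\theta\,\one\{i\in\supp\theta\setminus\{i_0\}\}\bigr].
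\]
Two independent samples from $\mu$ share $1+J'$ coordinates, where $J'\sim\mathrm{Bin}(s-1,1/(B-1))$. Fact~\ref{fact:drift} and \eqref{eq:crude} give
\[
\E_h\sum_iw_i^2\le\E\bigl[J'\beta^{J'+2}\bigr]\le4s\beta^3/B .
\]
By Cauchy--Schwarz, $p_{\rm hit}\le\E_h\sum_{i\in\cN}w_i\le9s\beta^{7/2}/\sqrt B$. For $B_0$ large, the bound in \eqref{eq:hit} is therefore at most $e+1$.
\end{proof}

This completes the proof of Lemma~\ref{lem:spike}.

\subsection{Lower Bound for $k=O(\log k/\eps^2)$}\label{sec:smallk}

Assume first that $k=2K$ is even. The instance uses absolute constants $\alpha,\delta,s_0,b,\eta$, chosen in this order. The integer $b$ is large and $\eta\in(0,1)$ is small. Take $B=Kb$, $s\ge s_0$ and $D=sB$ in Definition~\ref{def:spike}.

Split each block of $[D]$ into $K$ groups of $b$ coordinates. On each of the $sK$ groups, place the vertices of a cube $2^{-b/2}\{\pm1\}^b$, with zeros in all other coordinates. Let $Y$ have these $sK2^b$ points as rows, so that $Y^\top Y=I$. With independent spikes $\theta_1,\dots,\theta_K$ and a standard Gaussian $W\in\R^{D\times D}$, the instance is
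\begin{equation}\label{eq:instance}
A=Y\Bigl(I+\frac\eta{\sqrt D}H\Bigr),\qquad H=W+\lambda\sum_{j=1}^KT_{\theta_j}.
\end{equation}
A product with $A$ or $A^\top$ can be answered with one query to $H$. For a cluster $S$ and a partition $\pi$, put
\[
v_S=\frac{Y^\top\one_S}{\sqrt{|S|}},\qquad\Gamma_\pi=\sum_{S\in\pi}v_Sv_S^\top=Y^\top\Pi_\pi Y .
\]
Then $0\preceq\Gamma_\pi\preceq I$, and $\Gamma_\pi$ has rank at most $k$.

The cubes force good clusters to have a simple form. Call a subset of a cube a \emph{face} if it is obtained by fixing one or two coordinates. There are $2b^2$ faces. Call a cluster \emph{regular} if, among the cubes it meets, at most a $2^{-b}$ fraction are met in a set that is not a face.

\begin{lemma}[Clusters of Cubes]\label{lem:cubes}
Every cluster has $\norm{v_S}^2\le1/2$, with equality if all its nonempty intersections with cubes are faces. There is $\gamma_b>0$, depending only on $b$, such that irregular clusters have $\norm{v_S}^2\le1/2-\gamma_b$.
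\end{lemma}

\begin{proof}
Let $f:\{\pm1\}^b\to\{0,1\}$ be the indicator of $S$ on one cube. For uniform $y$, put $p=\E f(y)$ and $w=\norm{\E[f(y)y]}^2$. Then $\norm{v_S}^2=\sum w/\sum p$, where both sums run over the cubes.

The odd part $o(y)=(f(y)-f(-y))/2$ satisfies $w\le\E o^2\le p/2$. Equality holds throughout exactly when $o$ is linear and $f(y)f(-y)=0$ for all $y$. In that case $f$ is the indicator of $\{2o=1\}$, and $2o$ is linear with values in $\{0,\pm1\}$. If $2o\neq0$, its coefficients have $\ell_1$ norm $1$. Flipping one coordinate at a maximizer shows that each has magnitude $0$, $1/2$ or $1$. So a nonempty set has $w=p/2$ exactly when it is a face.

The finitely many other nonempty subsets of the cube have $p/2-w\ge\gamma'_b$ for some $\gamma'_b>0$. Since $p\le1$, we may take $\gamma_b=2^{-b}\gamma'_b$.
\end{proof}

\begin{lemma}[Effect of the Noise]\label{lem:noise}
Let $N=I+\eta W^\top/\sqrt D$. There is an absolute constant $C_1$, independent of $b$, such that the following holds if $b$ is large and $\eta$ is small in terms of $b$. With probability at least $98/100$, we have $\norm W_\op\le3\sqrt D$, and every partition satisfies
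\[
\sum_{S\in\pi}\norm{Nv_S}^2-(1+\eta^2)K\le C_1\eta K\sqrt{\frac{\log B}B}.
\]
On the same event, this bound holds in absolute value for each partition into exactly $k$ clusters that meet cubes only in faces.
\end{lemma}

\begin{proof}
The bound on $\norm W_\op$ fails with probability at most $e^{-D/2}$. Choose $\eta$ so that $(1+3\eta)^2(1/2-\gamma_b)\le1/2$. Then irregular clusters have $\norm{Nv_S}^2\le1/2$.

For $1\le t\le sK$, put $u_t=t\log(eD/t)\le D$. The number of regular clusters that meet exactly $t$ cubes is at most
\[
\binom{sK}t\,2^t\,(2b^2)^t\,\bigl(2^{2^b}\bigr)^{t2^{-b}}\le e^{3u_t}.
\]
For a fixed $v$ with $\norm v\le1$,
\[
\norm{Nv}^2-(1+\eta^2)\norm v^2=\frac{2\eta}{\sqrt D}v^\top Wv+\eta^2\Bigl(\frac{\norm{W^\top v}^2}D-\norm v^2\Bigr).
\]
By Gaussian and $\chi^2$ tail bounds, this has magnitude at most $C\eta\sqrt{u_t/D}$ except with probability $4e^{-4u_t}$. A union bound over all regular clusters fails with probability at most $4\sum_{t\ge1}(eb)^{-t}\le1/100$.

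A regular cluster that meets $t$ cubes has at least $2^bt/8$ points. So the values of $t$ for the regular clusters of a partition sum to at most $8sK=4sk$. The function $\sqrt{t\log(eD/t)}$ is concave and increasing on $[0,D]$. The errors therefore sum to at most $C\eta k\sqrt{4s\log B/D}$. Both claims now follow from Lemma~\ref{lem:cubes}.
\end{proof}

Let $\Theta=\sum_j\theta_j\theta_j^\top$ and $c_0=200^{-2}$.

\begin{lemma}[A Planted Partition]\label{lem:planted}
With probability at least $99/100$, there is a partition $\pi^*$ into exactly $k$ clusters that meet cubes only in faces, with $\ip{\Theta,\Gamma_{\pi^*}}\ge c_0K$.
\end{lemma}

\begin{proof}
In each block, spike $j$ \emph{selects} the cube whose group contains its nonzero coordinate. Count the triples (block, $j$, $j'$) in which $j$ and $j'$ select the same cube, allowing $j=j'$. Their expected number is at most $2sK$, so with probability at least $99/100$ there are at most $200sK$. By Cauchy--Schwarz, at least $sK/200$ distinct cubes are then selected.

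Give each selected cube to one index that selected it. Distribute the other cubes so that each $j$ has exactly one cube per block. Split every cube of $j$ into two opposite halves, which go to clusters $S_j^+$ and $S_j^-$. If $j$ selected the cube, split along the nonzero coordinate of $\theta_j$, and give $S_j^+$ the half with the matching sign. Otherwise split along any coordinate.

Suppose $j$ receives $w_j$ cubes that it selected. Then $\ip{\theta_j,v_{S_j^\pm}}=\pm w_j/(\sqrt2s)$. Hence $\ip{\Theta,\Gamma_{\pi^*}}\ge\sum_j(w_j/s)^2\ge c_0K$, by convexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $k\le c_2\log k/\eps^2$]
Here $c_2>0$ is an absolute constant fixed at the end of the proof. Let $\kappa=\lambda/\sqrt D=\sqrt{\alpha\log B/B}$, which is at most $1$ for $b$ large. Put $T=\sum_jT_{\theta_j}$ and $\Delta=\sum_j\Delta_{\theta_j}$, so that $T$ is either $\Theta$ or $\Theta-\Delta$. We have
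\[
\E\norm\Theta_F^2\le K+K^2/D\le2K,\qquad\E\norm\Delta_F^2\le K/s+K^2/D\le2K/s .
\]
With probability at least $95/100$, the conclusions of Lemmas~\ref{lem:noise} and \ref{lem:planted} hold together with $\norm\Theta_F^2\le200K$ and $\norm\Delta_F^2\le200K/s$. We work on this event.

For any partition, $\norm{\Pi_\pi A}_F^2=\sum_S\norm{Nv_S+\eta\kappa Tv_S}^2$. Expanding the square,
\[
\norm{\Pi_\pi A}_F^2=\sum_S\norm{Nv_S}^2+2\eta\kappa\ip{T,\Gamma_\pi}+\frac{2\eta^2\kappa}{\sqrt D}\sum_S\ip{W^\top v_S,Tv_S}+\eta^2\kappa^2\sum_S\norm{Tv_S}^2 .
\]
Here $\sum_S\norm{v_S}^2\le K$ and $\sum_S\norm{Tv_S}^2\le\norm T_F^2\le CK$. Also $|\ip{\Delta,\Gamma_\pi}|\le\norm\Delta_F\sqrt K\le CK/\sqrt s$. Therefore, with $C$ independent of all our choices,
\begin{equation}\label{eq:gain}
\Bigl|\norm{\Pi_\pi A}_F^2-\sum_S\norm{Nv_S}^2-2\eta\kappa\ip{\Theta,\Gamma_\pi}\Bigr|\le C\eta\kappa K\bigl(\eta+s^{-1/2}\bigr).
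\end{equation}

For $\eta$ small, $\norm A_F^2\le9D$. A $(1+\eps)$-approximate partition $\hat\pi$ thus satisfies $\norm{\Pi_{\hat\pi}A}_F^2\ge\norm{\Pi_{\pi^*}A}_F^2-9\eps D$. By \eqref{eq:gain} and Lemmas~\ref{lem:noise} and \ref{lem:planted},
\[
\frac{\ip{\Theta,\Gamma_{\hat\pi}}}K\ge c_0-\frac{C_1}{\sqrt\alpha}-C\bigl(\eta+s^{-1/2}\bigr)-\frac{9\eps sb}{2\eta\kappa}.
\]
Choose $\alpha$ and $s_0$ large, and $\eta$ small, so that the two middle terms total at most $c_0/4$. Set
\begin{equation}\label{eq:s}
s=\Bigl\lfloor\frac{c_0\eta\kappa}{18b\eps}\Bigr\rfloor .
\end{equation}
Provided that $s\ge s_0$, we obtain $\ip{\Theta,\Gamma_{\hat\pi}}\ge c_0K/2$ with probability at least $2/3-5/100\ge0.6$.

Suppose the algorithm makes $q$ queries. Append at most $k$ more that span the range of $\Gamma_{\hat\pi}$, and let $P$ project onto the span of all queries to $H$. Since $\Gamma_{\hat\pi}\preceq P$, some $j$ has $\E\norm{P\theta_j}^2\ge0.3c_0$. Conditioned on the other spikes, their contribution to each answer can be subtracted, so Lemma~\ref{lem:spike} applies. Take $\delta=\min\{c_0/10,(600\alpha)^{-2}\}$ and $b\ge B_0(\alpha,\delta)$. We get $q+k\ge c_1D$, where $c_1>0$ does not depend on $b$. As $k=2D/(sb)$, a large $b$ gives $q\ge c_1D/2$.

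All constants are now fixed, and $\kappa=\Theta(\sqrt{\log k/k})$. By \eqref{eq:s}, there is $c_2>0$ such that $k\le c_2\log k/\eps^2$ implies $s\ge s_0$. In this range $D=sKb=\Theta(\sqrt{k\log k}/\eps)$, as required.

For odd $k$, use the instance for $k-1$ and add the point $100\sqrt D\,e_{D+1}$. When $\norm A_F^2\le9D$, this point is a singleton in every $2$-approximate partition. The remaining clusters solve the instance for $k-1$, so the bound follows after adjusting $c_2$.
\end{proof}

\subsection{Lower Bound for Larger $k$}\label{sec:largek}

When $k$ is at least the dimension, we can reveal the centers. Assigning points to them is already hard.

\begin{proof}[Proof of Theorem~\ref{thm:lower} for $k>c_2\log k/\eps^2$]
Assume $c_2\le1$, and let $d=\lfloor c_2\log k/\eps^2\rfloor\le k$. Put $\rho=C_2\sqrt{\log k/d}\ge C_2\eps$, for a large constant $C_2$. If $\eps_0$ is small, then $k$ and $d/\log k$ are large and $\rho\le1$.

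Fix $z_1,\dots,z_k\in\{\pm1\}^d$ with $\ip{z_j,z_{j'}}\le d/2$ for $j\ne j'$, such that the matrix with these rows has operator norm at most $C\sqrt k$. Random sign vectors have both properties with positive probability.

Let $n=k^2$. Draw independent uniform labels $\sigma_i\in[k]$ and standard Gaussian vectors $g_i$, and put $x_i=\rho z_{\sigma_i}+g_i$ for $i\le n$. The instance consists of these points together with $n'$ known copies of each $z_j$, where $n'$ is sufficiently large in terms of $k$ and $d$.

\medskip\noindent\textbf{A good partition reveals the labels.}
By Markov's inequality, with probability at least $98/100$,
\[
U:=\sum_i\norm{x_i-z_{\sigma_i}}^2\le200nd,\qquad\sum_i\max_j|\ip{g_i,z_j}|\le100n\sqrt{2d\log(2k)} .
\]
The optimum is at most $U$. In a $(1+\eps)$-approximate partition, associate with each $j$ a cluster that contains at least $n'/k$ copies of $z_j$. Its mean is within $\sqrt{400ndk/n'}$ of $z_j$. For $n'$ large these $k$ clusters are distinct, so they assign a label $\hat\sigma_i$ to every $x_i$, and
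\[
\sum_i\norm{x_i-z_{\hat\sigma_i}}^2\le(1+\eps)U+1 .
\]
A wrong label increases the $i$-th term by $2\ip{x_i,z_{\sigma_i}-z_{\hat\sigma_i}}\ge\rho d-4\max_j|\ip{g_i,z_j}|$. For $C_2$ large, the number of wrong labels is therefore at most
\[
\frac{200\eps nd+1+400n\sqrt{2d\log(2k)}}{\rho d}\le\frac n2 .
\]
So the expected fraction of correct labels is at least $0.3$. By independence of the labels and Fano's inequality, the mutual information between $\sigma$ and the transcript is at least $n(0.3\log k-\log2)\ge n\log k/5$.

\medskip\noindent\textbf{Each query reveals little.}
Let $T$ be the matrix with rows $\rho z_{\sigma_i}$. The largest label count has expectation at most $2k$, so $\E\norm T_\op^2\le C\rho^2n$.

On the rows $x_i$, the $q$ queries reveal the projection $\cP(X)=X-(I-P_L)X(I-P_R)$. Here $P_L$ and $P_R$ project onto the spans of the left and right queries, and their ranks sum to at most $q$. Hence $\norm{\cP T}_F^2\le q\norm T_\op^2$ on every transcript. By Fact~\ref{fact:drift}, the mutual information is at most $\frac12\E\norm{\cP T}_F^2\le Cq\rho^2n$. It follows that $q\ge c\log k/\rho^2=\Omega(\log k/\eps^2)$.
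\end{proof}

\section{Dimension Lower Bounds}\label{sec:dim}

\begin{theorem}[Lower Bound for Arbitrary Embeddings]\label{thm:dim}
There is an absolute constant $c>0$ such that the following holds whenever $k\ge2$ and $k\log k\le c/\eps^2$. For some $n=\Theta(\sqrt{k\log k}/\eps)$, let $A=I_n$. If $\tilde A\in\R^{n\times m}$ and $\Lambda\in\R$ satisfy
\[
|\cost_{\tilde A}(\pi)+\Lambda-\cost_A(\pi)|\le\eps\cost_A(\pi)
\]
for every partition into at most $k$ parts, then $m+1>n/8$.
\end{theorem}

We need a lower bound on the tails of sparse random sums.

\begin{lemma}[Sparse Anticoncentration]\label{lem:anti}
There are absolute constants $p_0,c_3>0$ such that the following holds for $0<p\le p_0$. Let the $\xi_j$ be independent, equal to $1$ or $-1$ with probability $p/2$ apiece and otherwise zero. For every unit vector $w$,
\[
\Pr\Bigl[|\ip{w,\xi}|\ge c_3\sqrt{p\log(1/p)}\Bigr]\ge p/2 .
\]
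\end{lemma}

\begin{proof}
Let $L=\log(1/p)$ and $r=\lceil L\rceil$. If some $w_j^2\ge pL$, condition on $\xi_j\ne0$ and use symmetry.

Otherwise all $w_j^2<pL\le1/(2r)$. Greedily form $r$ disjoint groups of coordinates, each with squared mass in $[1/(2r),1/r]$. Let $Z_\ell$ be the part of $\ip{w,\xi}$ from group $\ell$, and let $\sigma_\ell^2\ge p/(2r)$ be its variance. Then
\[
\E Z_\ell^4\le3\sigma_\ell^4+pL\sigma_\ell^2\le CL^2\sigma_\ell^4 .
\]
There is some $x_\ell\ge1$ with $\Pr[|Z_\ell|>x_\ell\sigma_\ell/2]\ge x_\ell^{-3}$. Indeed, otherwise
\[
\E Z_\ell^2/\sigma_\ell^2\le\frac14+\int_1^\infty\frac x2\,x^{-3}\,dx<1 .
\]
The fourth moment bound and Markov's inequality give $x_\ell\le CL^2$. By symmetry,
\[
\Pr[Z_\ell>x_\ell\sigma_\ell/2]\ge\frac1{2x_\ell^3}\ge\max\{e^{-2x_\ell},\ cL^{-6}\}.
\]
Take groups in order until their values $x_\ell$ sum to at least $L/4$. Use the first lower bound for all but the last of these groups, and the second for the last. All their events occur together with probability at least $ce^{-L/2}L^{-6}\ge p$, for $p_0$ small. These groups then contribute at least $(L/8)\sqrt{p/(2r)}\ge c_3\sqrt{pL}$. The remaining coordinates independently contribute a nonnegative amount with probability at least $1/2$.
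\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dim}]
Let $p=\min\{p_0,1/12\}/k$ and $h=\frac{c_3}2\sqrt{p\log(1/p)}=\Theta(\sqrt{\log k/k})$. We may assume $h\le1$. Put $h'=h/1152$, and let $n$ be the largest integer with $4\eps n<(k-1)h'$. If $c$ is small, the hypothesis on $k$ gives $n=\Theta(\sqrt{k\log k}/\eps)$ and $pn\ge3\log(32/p)$. Suppose for contradiction that $m+1\le n/8$.

Center the rows of $\tilde A$, which changes no cost. Define
\[
E=\tilde A\tilde A^\top-I+\one\one^\top/n,\qquad f(U)=\one_U^\top E\one_U .
\]
Then $E\one=0$ and $\cost_{\tilde A}(\pi)-\cost_A(\pi)=\tr E-\ip{E,\Pi_\pi}$. Comparing $\pi$ with the one-part partition, and using $\cost_A\le n$, gives
\begin{equation}\label{eq:disc}
\Bigl|\sum_{U\in\pi}\frac{f(U)}{|U|}\Bigr|\le2\eps n\qquad\text{for every partition }\pi .
\end{equation}
Call a nonempty set $U$ a \emph{witness} if $|U|\le3pn$ and $|f(U)|\ge h'|U|$.

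\medskip\noindent\textbf{Every set $\mathcal I$ of at least $n/2$ indices contains a witness.}
If $|E_{ii}|\ge1/2$ for some $i\in\mathcal I$, then $\{i\}$ is a witness. Assume there is no such $i$.

The principal submatrix $E_{\mathcal I}$ equals $-I$ on a subspace of dimension at least $|\mathcal I|-m-1\ge3|\mathcal I|/4$. If $P$ projects onto this subspace, then $E_{\mathcal I}^2\succeq P$, and at least half of the diagonal entries of $P$ are at least $1/2$. So at least $n/4$ rows of $E_{\mathcal I}$ have off-diagonal norm at least $1/2$.

Draw $\xi\in\{0,\pm1\}^{\mathcal I}$ as in Lemma~\ref{lem:anti}. Call $i$ \emph{large} if $\xi_i=0$ and $|(E_{\mathcal I}\xi)_i|\ge h$. By that lemma, the expected number of large indices is at least $pn/16$. By a Chernoff bound, $|\supp\xi|>2pn$ with probability at most $e^{-pn/3}\le p/32$. Hence some outcome has $|\supp\xi|\le2pn$ and at least $pn/32$ large indices.

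Write this outcome as $\xi=\one_{S^+}-\one_{S^-}$. By the pigeonhole principle, there are $S\in\{S^+,S^-\}$ and a set $S'$ of $\lceil pn/128\rceil$ large indices on which $E\one_S$ has a common sign and magnitude at least $h/2$. The sets $S$ and $S'$ are disjoint, so
\[
|f(S\cup S')-f(S)-f(S')|=2|\one_{S'}^\top E\one_S|\ge|S'|h .
\]
One of $S\cup S'$, $S$ and $S'$ is therefore a witness.

\medskip\noindent\textbf{Combining witnesses.}
Since $2k\cdot3pn\le n/2$, we can successively extract $2k$ disjoint witnesses. Choose $k-1$ of them, $U_1,\dots,U_{k-1}$, on which $f$ has the same sign, and let $U$ be their union.

As $E\one=0$, we have $f(U^c)=f(U)$. Applying \eqref{eq:disc} to $\{U,U^c\}$ gives $|f(U^c)|/|U^c|\le2\eps n$. Applying it to $\{U_1,\dots,U_{k-1},U^c\}$ then gives $(k-1)h'\le4\eps n$. This contradicts the choice of $n$.
\end{proof}

\appendix
\section{Subspace Clustering}\label{app}

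For a partition $\pi$ into at most $k$ parts, let $\cost^{(j)}_A(\pi)$ be the total squared error when each cluster is fitted by its best $j$-dimensional linear subspace. Treating this as a constrained rank-$kj$ approximation gives a sketch of dimension $O(kj/\eps)$ \cite{CEMMP15}. Algorithm~\ref{alg} improves on this as well.

\begin{theorem}[Sketch for Subspace Clustering]
Let $k\ge2$, $j\ge1$ and $\eps\in(0,1)$. Run Algorithm~\ref{alg} with $m=\lceil Cj(k+\sqrt{k\log k}/\eps)\rceil$, for a large constant $C$. With probability at least $9/10$, every partition satisfies
\[
|\cost^{(j)}_{A\Phi}(\pi)-\cost^{(j)}_A(\pi)|\le\eps\cost^{(j)}_A(\pi).
\]
\end{theorem}

\begin{proof}
The cost is the minimum of $\norm{(I-\Pi)A}_F^2$ over orthogonal projections $\Pi$ that are block diagonal with respect to $\pi$, with blocks of rank at most $j$. In particular it is at least $\tau^2$, where now $\tau=\norm{A-A_{kj}}_F$.

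The range of such a $\Pi$ has an orthonormal basis with at most $j$ vectors $w$ supported on each cluster $S$. In the notation of Lemma~\ref{lem:uniform}, each $R^\top w$ lies in $\cT_{p_S}$. Summing \eqref{eq:dev} over this basis gives, for all $\pi$ and $\Pi$,
\[
\bigl|\norm{\Pi RG}_F-\norm{\Pi R}_F\bigr|\le C\sqrt{j\log k/m}\,\norm R_F .
\]
Since $m\ge2kj$, we again have $\norm R_F\le C\tau$ and $\norm R_\op\le C\tau/\sqrt m$. Hence $\norm{\Pi R}_F\le C\tau\sqrt{kj/m}$. The calculation in the proof of Theorem~\ref{thm:upper} now yields
\[
\bigl|\norm{(I-\Pi)A\Phi}_F^2-\norm{(I-\Pi)A}_F^2\bigr|\le\frac{Cj\sqrt{k\log k}}m\,\tau^2\le\eps\tau^2 .
\]
The bound is uniform in $\Pi$, so it passes to the minimum.
\end{proof}

\end{document}
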